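# The Time–Bandwidth Product and the Cost of Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Donoho and Stark showed that a sequence of length $N$ with $N_t$ nonzero entries can be recovered efficiently, whichever $N_w$ of its Fourier coefficients are missing, provided $2N_tN_w<N$. We study the larger range $N_tN_w\le KN$, where $K$ is a positive integer. There the data admit at most $8N^K$ sparsest solutions, and the exponent is sharp. A sparse fit to noisy data, with residual at most 14 times the least possible, can be computed in time $N^{O(K)}$.

Assuming the randomized Gap Exponential Time Hypothesis, fitting within any constant factor requires time $N^{\Omega(K)}$, even for prime lengths or powers of two. Assuming the randomized Exponential Time Hypothesis, the same lower bound holds for the Walsh transform with exact data and a unique sparse solution. For the ordinary discrete Fourier transform, that hypothesis excludes polynomial-time recovery from such data once $K/\log\log N\to\infty$.

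**Key words.** uncertainty principle, sparse spike trains, stable recovery, missing frequencies, computational complexity

## 1. Introduction

The discrete uncertainty principle has a well-known consequence for signal recovery. Suppose that a sequence $s$ of length $N$ has at most $N_t$ nonzero entries, and that its Fourier transform is observed outside a set $W$ of $N_w$ frequencies. If

$$2N_tN_w<N, \tag{1.1}$$

the observations determine $s$ (Donoho and Stark, 1987, Theorem 5). Nothing is assumed about $W$ except its size.

Donoho and Stark describe two ways to find $s$. The first tries every support and keeps the best least-squares fit. It makes sense for any $N_t$ and $N_w$, but has $\binom N{N_t}$ cases. The second, $l_1$ minimization, is efficient, and their Theorem 9 justifies it under (1.1).

Periodic spike trains show that uniqueness can fail as soon as (1.1) does. They do not tell us whether an efficient method could find a sparse solution whenever there is one, and hence find $s$ whenever the data determine it. We ask how far such a method can go. Replace (1.1) by

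$$N_tN_w\le KN, \tag{1.2}$$

with $K$ a positive integer. We show that the normalized time–bandwidth product $K$ acts as an *exponent*.

* The number of sparsest solutions is at most $8N^K$, and can be $\binom NK$.
* The least-squares residual of the exhaustive search can be matched, within an absolute factor, in time $N^{O(K)}$.
* Under the randomized Gap Exponential Time Hypothesis, every method that matches it within a constant factor needs time $N^{\Omega(K)}$.

Under that hypothesis, then, sparse fitting for arbitrary $W$ takes polynomial time if $K$ is bounded, and does not if $K=K(N)$ tends to infinity, however slowly. For this problem the constant in (1.1) can be raised at will, but the order of magnitude cannot.

With exact data we obtain lower bounds from the weaker randomized Exponential Time Hypothesis, even when the sparse solution is unique. The exponent has the right order for the Walsh transform. For the ordinary transform our result leaves a gap of a factor $\log\log N$ in $K$.

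Sparse approximation has long been known to be hard for specially designed matrices. Here the matrix is fixed, apart from the choice of its rows. The main step is to make a few Fourier coefficients of a few spikes express an arbitrary Boolean formula.

Section 2 counts solutions and section 3 gives the algorithm; both are unconditional. Section 4 states the complexity hypotheses and translates formulas into equations. Section 5 proves the lower bounds. Section 6 discusses earlier work and the limits of the results.

## 2. Counting the Sparsest Solutions

Let $B=W^c$ be the set of observed frequencies, and let $P_B$ and $P_W$ be the corresponding orthogonal projections. For a set $T$ of sites, $P_T$ is multiplication by its indicator. Write $V$ for the range of $P_W$ and $\|\cdot\|$ for the Euclidean norm. We suppose $N\ge2$ and $1\le N_t,N_w\le N$. A sequence is *sparse* if it has at most $N_t$ nonzero entries.

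This section and the next apply to any abelian group of order $N$. The group $\mathbf Z_N$ gives the ordinary transform, and $\mathbf Z_2^n$ gives the Walsh transform.

**Theorem 1.** *Suppose (1.2) holds and $P_Bs=r$ has a sparse solution. Then at most $8N^K$ solutions have the least possible number of nonzero entries.*

The exponent cannot be lowered. Let $B$ consist of $K<N$ consecutive frequencies in $\mathbf Z_N$, and let $N_t=K$. Any $K$ columns of the measurement matrix are independent, by Vandermonde's determinant. Data outside the span of every $K-1$ columns therefore have $\binom NK$ sparsest solutions.

**Proof.** We may take $K=\lceil N_tN_w/N\rceil\le\min(N_t,N_w)$. If a $j$-dimensional subspace of $V$ is supported on a set $E$, then $P_WP_EP_W$ is the identity on that subspace. Hence

$$j\le\operatorname{trace}P_WP_EP_W=|E|N_w/N. \tag{2.1}$$

Start with the affine space of all solutions, which has dimension $N_w$. When the current space has dimension $j\ge1$, let $E$ be the set of coordinates that are not constant on it. Choose $t\in E$ uniformly and impose the condition $s_t=0$. After $N_w$ steps a single solution remains.

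Fix a sparsest solution, with support $T$, that has survived to dimension $j$. No nonzero element of $V$ is supported on $T$, since subtracting a multiple of it would give a sparser solution. Thus $|E\setminus T|\ge j$. Together with (2.1), this shows that the chance of surviving the next step is

$$\frac{|E\setminus T|}{|E|}\ge\max\Big(\frac j{j+N_t},\ 1-\frac Kj\Big).$$

Use the first bound for $j\le K$ and the second for $j>K$. Different solutions cannot both survive to the end, so their number is at most

$$\binom{N_t+K}K\binom{N_w}K\le\frac{(2N_tN_w)^K}{(K!)^2}\le\frac{(2K)^K}{(K!)^2}N^K.$$

The last coefficient is largest at $K=4$, where it is less than 8. □

## 3. Stable Fitting Beyond the Uncertainty Bound

We present the data as $r=P_By$, where the entries of $y$ have rational real and imaginary parts. A sparse sequence $\tilde s$ is a *$C$-fit* if

$$\|r-P_B\tilde s\|\le C\min_{s\text{ sparse}}\|r-P_Bs\|. \tag{3.1}$$

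The exhaustive search produces a 1-fit. If a sparse solution of $P_Bs=r$ exists, every $C$-fit is one.

**Theorem 2.** *Under (1.2), a 14-fit can be computed deterministically in time $N^{O(K)}$ times a polynomial in the length of the input. The constant in the exponent is absolute.*

**Corollary 1.** *Suppose also that $\|P_WP_T\|\le\theta<1$ whenever $|T|\le2N_t$. If $r=P_Bs+n$ with $s$ sparse, the computed fit satisfies*

$$\|\tilde s-s\|\le15(1-\theta^2)^{-1/2}\|n\|.$$

Indeed, $h=\tilde s-s$ obeys $\|P_Bh\|\le15\|n\|$ and $\|P_Bh\|^2\ge(1-\theta^2)\|h\|^2$.

The idea of the algorithm is to determine the missing component from only $4N_w$ samples. Some translate of the sampling pattern meets only $O(K)$ spikes. Once we have guessed which samples are affected, only $O(K)$ unknowns remain. Two lemmas make these steps stable.

**Lemma 1.** *One can find in polynomial time sites $t_1,\dots,t_{4N_w}$, repetitions allowed, such that*

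$$\sum_j|f(t_j)|^2\ge\frac{N_w}N\|f\|^2\qquad(f\in V).$$

**Lemma 2.** *Let $\mathcal U$ be a space of sequences of dimension at most $q$, and let $Z$ be a set of sites. There are integers $0\le w_t\le36N$, at most $4q$ of them nonzero, such that*

$$\|P_Zg\|^2\le\sum_tw_t|g(t)|^2\le19\|P_Zg\|^2\qquad(g\in\mathcal U).$$

**Proof of Theorem 2.** Let $s$ attain the minimum in (3.1), and let $T$ be its support. Write

$$y=f+s+e,\qquad f\in V,\quad e=P_B(y-s).$$

For each shift $x$, put $R_xg=(g(t_j+x))_j$. Since $V$ is translation invariant, Lemma 1 shows that the least-squares inverse $L_x:\mathbf C^{4N_w}\to V$ has $\|L_x\|^2\le N/N_w$, and that $L_xR_x$ is the identity on $V$.

Put $J=\{j:t_j+x\in T\}$. The average of $|J|$ over $x$ is at most $4K$, and the average of $\|R_xe\|^2$ is $4N_w\|e\|^2/N$. So some $x$ satisfies both

$$|J|\le8K,\qquad\|L_xR_xe\|^2\le8\|e\|^2.$$

For this $x$, let $y'=y-L_xR_xy$ and $U=L_x(\mathbf C^J)$. The vector $u_0=-L_xR_xs$ lies in $U$, and

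$$y'-u_0=s+e-L_xR_xe.$$

As $e$ is orthogonal to $V$, it follows that $\|P_{T^c}(y'-u_0)\|\le3\|e\|$.

Apply Lemma 2 to the span of $U$ and $y'$, with $Z=T^c$. Let $u\in U$ minimize $\sum_tw_t|y'(t)-u(t)|^2$. Comparison with $u_0$ gives

$$\|P_{T^c}(y'-u)\|\le3\sqrt{19}\,\|e\|.$$

Let $\tilde s$ keep the $N_t$ entries of $y'-u$ of largest modulus. Since $y'-u$ differs from $y$ by an element of $V$,

$$\|P_B(y-\tilde s)\|\le\|y'-u-\tilde s\|\le\|P_{T^c}(y'-u)\|\le14\|e\|.$$

The construction of $\tilde s$ uses only $x$, $J$ and the weights. The algorithm tries all of these and keeps the smallest residual. The number of cases is at most

$$N\,(4N+1)^{8K}(37N^2)^{4(8K+1)}=N^{O(K)}.$$

Each case requires linear algebra and comparisons in the field of $4N$-th roots of unity. This field has degree at most $2N$, so both can be carried out exactly in polynomial time. □

We now prove the lemmas.

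**Proof of Lemma 1.** In the orthonormal Fourier basis of $V$, evaluation at $t$ is represented by a vector $v_t$, and $\sum_tv_tv_t^*=I$. We build a sum $A$ of terms $v_tv_t^*$, keeping

$$A-\ell I\succ0,\qquad\operatorname{trace}(A-\ell I)^{-1}\le N. \tag{3.2}$$

Initially $A=0$ and $\ell=-N_w/N$.

Put $\Delta=1/(2N)$. By (3.2), $G=(A-(\ell+\Delta)I)^{-1}$ is positive definite. Write $g_j$ for its eigenvalues, $a=\sum g_j$ and $b=\sum g_j^2$. By Cauchy–Schwarz,

$$a^2\le\sum_j\frac{g_j}{1+\Delta g_j}\ \sum_jg_j(1+\Delta g_j)\le Na+\frac b2.$$

Thus $b\ge2a(a-N)\ge(a+N)(a-N)$.

Adding $v_tv_t^*$ to $A$ lowers the trace of $G$ by $v_t^*G^2v_t/(1+v_t^*Gv_t)$. Summed over $t$, the numerators give $b$ and the denominators give $N+a$. Some $t$ therefore lowers the trace by at least $a-N$. This restores (3.2), with $\ell$ increased by $\Delta$. After $4N_w$ steps, $\ell=N_w/N$. □

**Proof of Lemma 2.** We use the following case of the theorem of Batson, Spielman and Srivastava (2012), whose proof is the same for complex vectors. Given vectors $a_t$ in a space of dimension at most $q$, there are weights $\sigma_t\ge0$, at most $4q$ of them nonzero, with

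$$\sum a_ta_t^*\preceq\sum\sigma_ta_ta_t^*\preceq9\sum a_ta_t^*.$$

For $t\in Z$, let $a_t$ represent evaluation at $t$ in an orthonormal basis of $P_Z\mathcal U$. Then $\sum a_ta_t^*=I$. Discard the vectors with $\|a_t\|^2<1/(2N)$. The remaining sum is at least $I/2$.

Apply the theorem to the remaining vectors. Its upper bound forces $\sigma_t\le18N$. The weights $w_t=\lceil2\sigma_t\rceil$ then satisfy $I\preceq\sum w_ta_ta_t^*\preceq19I$. □

## 4. Formulas as Arrays of Phases

### 4.1 The Hypotheses

A *formula* will be a conjunction of $m$ clauses, each containing at most three literals in distinct variables. Every variable occurs in at least one and at most $D$ clauses, where $D\ge2$. Algorithms may be randomized, with error probability at most $1/3$.

**(E)** *For some $D$ and $\delta>0$, no algorithm running in time $O(2^{\delta m})$ distinguishes formulas with exactly one satisfying assignment from formulas with none.*

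**(G)** *For some $D$ and $\delta,\varepsilon>0$, no algorithm running in time $O(2^{\delta m})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\varepsilon m$ clauses.*

Statement (E) follows from the randomized Exponential Time Hypothesis of Impagliazzo and Paturi (2001). One uses the isolation theorem of Calabro *et al.* (2008) and the sparsification lemma of Impagliazzo, Paturi and Zane (2001).

Statement (G) is the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). The bound on occurrences comes from the linear-size reduction of Papadimitriou and Yannakakis (1991). Both hypotheses are unproved.

### 4.2 Tests

Consider an array $(z_{lj})$ of complex numbers of modulus one, with $k$ rows and $d$ columns. Later each row will describe the position of one spike. Attach to column $j$ a parameter $\omega_j$ of modulus one, and write $z_l^I=\prod_{j\in I}z_{lj}$. A *test* is an equation

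$$\sum_{l\in R}z_l^I=\gamma. \tag{4.1}$$

Here $1\le|R|\le5$ and $1\le|I|\le2$, and $\gamma$ is a polynomial with integer coefficients in the $\omega_j$, $j\in I$. The *defect* of the test is the modulus of the difference between its two sides.

**Lemma 3.** *Let $k$ be even, with $16D\le k\le m$, and put $d=\lceil125Dm/k\rceil$. From a formula one can construct in polynomial time at most $Am$ tests, with distinct pairs $(R,I)$ and with $A$ depending only on $D$, that have the following properties.*

*(i) Each satisfying assignment determines bits $X_{lj}$ such that $z_{lj}=\omega_j^{X_{lj}}$ passes every test, for every choice of the parameters.*

*(ii) Suppose that no $\omega_j$ is $\pm1$, or else that all $\omega_j=-1$ and all $z_{lj}=\pm1$. Then an array passing every test is one of those in (i), and the assignment can be read from it.*

*(iii) Suppose that all $\omega_j=i$, and that every assignment violates at least $\varepsilon m$ clauses. Then the squared defects of every array sum to at least $c_0m$, where $c_0\in(0,1]$ depends only on $D$ and $\varepsilon$.*

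The essential feature is that the array has only $O(m)$ entries, however large $k$ is.

**Proof.** Give each clause three new Boolean variables $u,v,w$, and replace it by the integer equations

$$(\text{sum of its literals})+u+v=3,\qquad(1-u)+v+w=1.$$

They have exactly one solution $(u,v,w)$ if the clause is true, and none otherwise. We now have $2m$ equations in at most $6m$ variables. Each says that exactly $p$ of $q$ literals are true, where $3\le q\le5$.

Group the rows into $k/2$ pairs. Assign each variable in turn to the least occupied pair that holds no variable sharing an equation with it. At least $k/2-4D\ge k/4$ pairs are available, so no pair receives more than $25m/k$ variables.

An equation now shares a pair of rows with fewer than $125Dm/k$ other equations. We can therefore assign the equations greedily to the $d$ columns, so that equations in the same column use disjoint pairs. Every occurrence of a variable then has its own *cell*, consisting of a pair $\{l,l'\}$ and a column $j$.

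The intended bit $X_{lj}$ is the value of the variable, and $X_{l'j}$ is its negation. Entries outside these cells have intended bit zero, and we give each the test $z_{lj}=1$. The other tests are

$$z_{lj}+z_{l'j}=1+\omega_j \tag{4.2}$$

for each cell,

$$z_{lj}z_{lj'}+z_{l'j}z_{l'j'}=1+\omega_j\omega_{j'} \tag{4.3}$$

for each two cells of the same variable, and

$$\sum_{l\in R}z_{lj}=p\,\omega_j+q-p \tag{4.4}$$

for each equation, where $j$ is its column and $R$ consists of the rows of its literals. There are $O_D(m)$ tests, their pairs $(R,I)$ are distinct, and (i) holds.

Two unit complex numbers with a given nonzero sum are determined up to order. So under either assumption in (ii), test (4.2) forces $\{z_{lj},z_{l'j}\}=\{1,\omega_j\}$. Each cell thus holds a bit. Unequal bits in (4.3) give defect $|1-\omega_j||1-\omega_{j'}|$. A wrong count in (4.4) gives defect at least $|1-\omega_j|$. This proves (ii).

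For (iii), compactness gives an absolute $\tau\in(0,1)$ with the following property. If (4.2) has defect less than $\tau$, its two entries are within $1/100$ of $1$ and $i$, in some order. Read a bit from each such cell. Give each variable the bit in its first cell, or an arbitrary value if that cell holds none.

Consider an equation whose test (4.4), and whose variables' tests (4.2) and (4.3), all have defect less than $\tau$. It must be satisfied, because an inconsistency or a wrong count would give a defect of at least $\sqrt2-1/20>1$. At least $\varepsilon m$ equations are violated, and each test concerns at most $D$ equations in this way. Hence at least $\varepsilon m/D$ tests have defect at least $\tau$. □

## 5. Sharpness

The inputs constructed in this section have entries of $O(\log N)$ bits. The lower bounds apply even to finding the support of the answer, since least squares then supplies the heights in polynomial time.

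### 5.1 Noisy Data

**Theorem 3.** *Assume (G). For each $C\ge1$ there are $c>0$ and $K_0$ with the following property. For every fixed $K\ge K_0$, no algorithm finds a $C$-fit for all instances on $\mathbf Z_N$ satisfying (1.2) in time $O(N^{cK})$. This remains true if $N$ is required to be prime, or to be a power of two.*

**Corollary 2.** *Assume (G), and fix $C\ge14$. For instances on $\mathbf Z_N$ with $N_tN_w\le K(N)N$, a $C$-fit can be found in polynomial time if $K(N)$ is bounded, and cannot if $K(N)\to\infty$.*

The corollary follows at once from Theorems 2 and 3.

To prove the theorem, we store the rows of the array in the digits of the positions of $k$ spikes. A Fourier coefficient sums over all the spikes, whereas a test concerns at most five rows. We therefore give each spike a partner of opposite sign, which cancels it at the relevant frequency. A second frequency undoes the cancellation in just the rows to be tested. Further frequencies force every good fit to have the heights and labels we intend, by means of the following form of Prony's method.

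Write $e(x)=e^{2\pi ix}$.

**Lemma 4.** *Let $\varphi_1,\dots,\varphi_q$ be distinct modulo 1, let $c_1,\dots,c_q$ be nonzero, and put $\mu_a=\sum_lc_le(a\varphi_l)$. For every $\eta>0$ there is a $\kappa>0$ such that*

$$\Big|\sum_{l=1}^qc_l'e(a\varphi_l')-\mu_a\Big|\le\kappa\qquad(0\le a<2q)$$

*implies, after reordering, that each $c_l'$ is within $\eta$ of $c_l$ and each $\varphi_l'$ is within $\eta$ of $\varphi_l$ modulo 1.*

**Proof.** The matrix $(\mu_{a+b})_{0\le a,b<q}$ is invertible, being the product of two Vandermonde matrices and an invertible diagonal matrix. Write $\mu_a'$ for the perturbed sums. The coefficients of the monic polynomial $\prod_l(z-e(\varphi_l'))=\sum_bp_bz^b$ satisfy $\sum_bp_b\mu_{a+b}'=0$ for $0\le a<q$. They therefore converge to the unperturbed coefficients as $\kappa\to0$. The roots converge too, and the heights then converge by inverting a Vandermonde matrix. □

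**Proof of Theorem 3.** Take $A$ and $c_0$ from Lemma 3, and fix a multiple $Q$ of 4 with

$$Q\ge262\,C\sqrt{A/c_0}. \tag{5.1}$$

It is important that $Q$ does not depend on $K$. Let $k$ be the largest even integer at most $K/2$. We hold $k$ fixed and let $m$ tend to infinity. Apply Lemma 3 with all $\omega_j=i$, and number the tests $1,\dots,n$, where $n\le Am$.

*The data.* For $1\le l\le2k$, put $c_l=1$ if $l\le k$ and $c_l=-1$ otherwise. Set

$$P=8kQ,\qquad\varphi_l=\frac1{2P^l},\qquad a_R=\sum_{l\in R}P^l\quad(R\subset\{1,\dots,k\}).$$

In the product $a_R\varphi_l$, terms with index greater than $l$ are integers, and those with smaller index sum to at most $1/P$. Hence

$$\big|e(a_R\varphi_l)-(1-2\cdot1_R(l))\big|\le\frac1{kQ}. \tag{5.2}$$

Choose $\eta<1/5$, less than half the least distance between the $\varphi_l$, so small that

$$(8+2\pi\max_Ra_R)\,\eta\le\frac1{kQ}. \tag{5.3}$$

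Take $\mu_a$ and $\kappa$ from Lemma 4, with $q=2k$. Put

$$M=\lceil m/\kappa^2\rceil,\qquad L=n+3M+1,\qquad U=Q^d.$$

Let $N$ be any integer between $U^4$ and $2U^4$; there are both primes and powers of two in this range. Define

$$w(I,a,h)=\sum_{j\in I}Q^{j-1}+aU^2+hU^3.$$

For a sequence $s$, write $S(w)=\sum_ts_te(wt/N)$. We prescribe the following target values for $S$:

* $\mu_a$ at $w(\emptyset,a,h)$, for $0\le a<4k$ and $0\le h<L$;
* $0$ at $w(I,0,h)$ and $-2\gamma$ at $w(I,a_R,h)$, where $(R,I,\gamma)$ is test number $h$.

Since $L=O_k(m)$ and $U$ grows exponentially with $m$, these frequencies are distinct and less than $LU^3<N$ for large $m$. Their negatives form the observed set $B$. Take $N_t=2k$, so that (1.2) holds.

Let $\rho(s)$ be the Euclidean distance between the values of $S$ at these frequencies and the targets. Rounding an inverse transform gives a rational input $y$ with

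$$\big|\sqrt N\,\|P_B(y-s)\|-\rho(s)\big|\le1\qquad\text{for all }s. \tag{5.4}$$

*A satisfiable formula has a good fit.* Take the bits of Lemma 3(i), and put

$$\tau_l=\tau_{k+l}=\sum_{j=1}^d\frac{X_{lj}}{4Q^{j-1}}\qquad(1\le l\le k).$$

Modulo 1, $Q^{j-1}\tau_l$ is within $1/Q$ of $X_{lj}/4$. Also $U^2\tau_l$ is an integer. For $1\le l\le2k$, place a spike of height $c_l$ at

$$t_l=\Big\lfloor N\Big(\tau_l+\frac{\lfloor U\varphi_l\rfloor}{U^3}\Big)\Big\rfloor.$$

At each prescribed frequency,

$$e\big(w(I,a,h)t_l/N\big)=e(a\varphi_l)\prod_{j\in I}e(Q^{j-1}\tau_l)+O_k(m/U).$$

The last terms contribute $o(1)$ to $\rho$ in total. Apart from them, the targets $\mu_a$ are met exactly. So are the targets $0$, because partners cancel.

At $w(I,a_R,h)$, inequality (5.2) shows that the sum is within $2/Q$ of

$$-2\sum_{l\in R}\prod_{j\in I}e(Q^{j-1}\tau_l).$$

This in turn is within $40\pi/Q$ of $-2\gamma$. By (5.1), for large $m$,

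$$\rho(s)\le\frac{130\sqrt n}Q+o(1)\le\frac{\sqrt{c_0m}}{2C}. \tag{5.5}$$

*A formula far from satisfiable has none.* Suppose every assignment violates at least $\varepsilon m$ clauses, and yet some sparse $s$ has $\rho(s)^2\le c_0m$. List its sites $t_l$ and heights $c_l'$, adding zero heights to make $2k$ terms. Put

$$\varphi_l'=U^2t_l/N,\qquad b_l(h)=c_l'\,e(hU^3t_l/N),\qquad z_{lj}=e(Q^{j-1}t_l/N).$$

Then

$$S(w(I,a,h))=\sum_lb_l(h)\,e(a\varphi_l')\,z_l^I.$$

Call $h\in[0,L)$ *good* if all $4k$ targets at $w(\emptyset,a,h)$ are met within $\kappa$. At most $M$ values are not good. By Lemma 4, we may order the spikes so that $\varphi_l'$ is within $\eta$ of $\varphi_l$ modulo 1, and

$$|b_l(h)-c_l|\le\eta\qquad\text{for every good }h.$$

One ordering serves for all good $h$, since the $\varphi_l'$ do not depend on $h$.

We extend this estimate to every $h$ between 1 and $n$. Choose a good $h_0\le M$. There are at least $2M+1$ pairs $h_1,h_2\in[0,L)$ with $h_1-h_2=h-h_0$, so some pair has both members good. As $b_l(h)=b_l(h_0)b_l(h_1)/b_l(h_2)$, we obtain $|b_l(h)-c_l|\le4\eta$.

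Now (5.2) and (5.3) give, for test number $h$,

$$\Big|S(w(I,0,h))-S(w(I,a_R,h))-2\sum_{l\in R}z_l^I\Big|\le\frac4Q.$$

The difference between the two targets is $2\gamma$. Taking the Euclidean norm over all tests and using Lemma 3(iii) gives

$$2\sqrt{c_0m}\le\sqrt2\,\rho(s)+\frac{4\sqrt n}Q\le\big(\sqrt2+\tfrac12\big)\sqrt{c_0m},$$

a contradiction. Thus every sparse $s$ has $\rho(s)>\sqrt{c_0m}$.

*The running time.* By (5.4) and (5.5), a $C$-fit has $\sqrt N\|P_B(y-\tilde s)\|\le\frac12\sqrt{c_0m}+C$ in the first case. In the second case this quantity is at least $\sqrt{c_0m}-1$. So a $C$-fit distinguishes the two kinds of formula for large $m$.

Constructing the input and evaluating the residual take time $N^{O(1)}$, with an absolute exponent. Also

$$\log_2N\le4d\log_2Q+1\le A_1m/K$$

for large $m$, where $A_1$ does not depend on $K$. Take $c=\delta/(2A_1)$ and $K_0$ sufficiently large. An algorithm running in time $O(N^{cK})$ would then contradict (G). □

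### 5.2 Exact Data

In the preceding construction, many sparse sequences may fit the data about equally well. The difficulty persists when this ambiguity is absent. By *unique recovery* we mean finding the sparse solution of $P_Bs=r$, given that there is exactly one.

**Theorem 4.** *Assume (E).*

*(a) There are $c>0$ and $K_0$ such that, for every fixed $K\ge K_0$, unique recovery for the Walsh transform under (1.2) is impossible in time $O(N^{cK})$.*

*(b) If $K(N)/\log\log N\to\infty$, no polynomial-time algorithm performs unique recovery on $\mathbf Z_N$ for all $N$ and all instances with $N_tN_w\le K(N)N$.*

**Proof.** We replace digits by the coordinates of a product group, so that no rounding is needed.

Take the tests of Lemma 3, and the signs $c_1,\dots,c_{2k}$ used above. Add $k$ further rows, with the tests $z_{lj}-z_{k+l,j}=0$ for all $l\le k$ and all $j$. Every test now has the form

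$$\sum_{l\in R}c_lz_l^I=\gamma, \tag{5.6}$$

and the pairs $(R,I)$ are still distinct. Let

$$G=G_0\times\prod_R\mathbf Z_{p_R}\times\prod_{j=1}^d\mathbf Z_{p_j}.$$

Here $R$ runs over the nonempty subsets of $\{1,\dots,2k\}$ with at most five elements, and $G_0$ contains distinct elements $x_1,\dots,x_{2k}$. For (a), all $p_R$ and $p_j$ equal 2, and $G_0$ is a power of $\mathbf Z_2$. For (b), all the factors have distinct odd prime orders, so that $G$ is cyclic.

Put $N_t=2k$. A satisfying assignment gives an *intended signal*, with height $c_l$ at

$$\big(x_l,\ (1_R(l))_R,\ (X_{lj})_j\big),\qquad\text{where }X_{k+l,j}=X_{lj}.$$

The *type* of a character is the set of factors on which it is nontrivial. We observe all characters of the following types, and prescribe the sums $\sum_ts_t\chi(t)$.

1. Types contained in $\{0,R\}$ for some $R$. Use the values of the intended signal, which do not depend on $X$.
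2. Type $I$, for each test. Prescribe zero.
3. Type $\{R\}\cup I$, for each test. If $\chi$ takes the values $\omega_R$ and $\omega_j$ on the generators of these factors, prescribe $(\omega_R-1)\gamma(\omega)$.

An intended signal has these data, by cancellation of partners and Lemma 3(i). On each type the data are those of a known integer-valued sequence. The projection onto a type is a tensor product of averaging operators and their complements, so its matrix is rational. We can therefore compute a rational input $y$ in time $N^{O(1)}$.

Conversely, let a sparse $s$ have these data. The first group determines its sums over the fibers above $G_0$, and $2k$ of these sums are nonzero. Hence $s$ has exactly one spike above each $x_l$, of height $c_l$, and no others. Its sums over the fibers above $G_0\times\mathbf Z_{p_R}$ then show that all the $R$-coordinates are as intended.

Put $\omega_j=e(1/p_j)$, and let $z_{lj}$ be $\omega_j$ raised to the $j$-th coordinate of spike $l$. Subtracting the second group of data from the third gives (5.6). By Lemma 3(ii), $s$ is an intended signal. Thus sparse solutions correspond exactly to satisfying assignments. A recovery algorithm decides the problem in (E): run it for its allotted time and check the answer.

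In (a), take $k$ as in Theorem 3. Then $\log_2N=d+O_k(1)\le A_1m/K$ for large $m$, with $A_1$ independent of $K$. We conclude as before.

In (b), take an even $k$ with $\Lambda\log_2m\le k<\Lambda\log_2m+2$, where $\Lambda$ is a constant. For large $m$ there are at most $2d$ factors, and their orders can be taken less than $m^2$. Hence

$$d\le\log_2N\le4d\log_2m=O_D(m/\Lambda).$$

The first inequality shows that $2k=O_\Lambda(\log\log N)$, so $2k\le K(N)$ for large $m$. The second shows that any fixed power of $N$ is $O(2^{\delta m})$ if $\Lambda$ is large enough. This contradicts (E). □

### 5.3 When Few Frequencies Are Missing

Our examples have few spikes and many missing frequencies. Periodic repetition changes this balance without changing the time–bandwidth product.

**Corollary 3.** *Fix $0<\alpha<1$. Under their respective hypotheses, Theorem 3 for powers of two and both parts of Theorem 4 remain true with the added restriction $N_w\le N^\alpha$. The constants may depend on $\alpha$.*

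**Proof.** Let $\pi:G'\to G$ be a surjective homomorphism with fibers of size $L$. Replace $y$ by $y\circ\pi$, each missing character $\chi$ by $\chi\circ\pi$, and $N_t$ by $LN_t$. Both $N_w$ and $N_tN_w/N$ are unchanged. A sparse $s$ gives the sparse sequence $s\circ\pi$, with residual multiplied by $\sqrt L$.

Conversely, suppose a sparse $s'$ on $G'$ has residual $\rho$. Then $\|(y-f)\circ\pi-s'\|=\rho$ for some $f\in V$, which is found by projection. Let $s$ keep the $N_t$ largest entries of $y-f$. The sequence $s\circ\pi$ is a best $LN_t$-term approximation to $(y-f)\circ\pi$, so $s$ has residual at most $\rho/\sqrt L$.

A $C$-fit on $G'$ therefore yields one on $G$. If $\rho=0$, then $s'=(y-f)\circ\pi$, so uniqueness is preserved as well. Take $G'$ cyclic or a power of $\mathbf Z_2$, as appropriate, of order $|G|^{\lceil1/\alpha\rceil}$. □

## 6. Discussion

**a.** Efficient recovery is possible far beyond (1.1) for special sets $W$. Prony's method handles exact data at $2N_t$ consecutive frequencies, and $l_1$ minimization succeeds from few randomly chosen frequencies (Candès, Romberg and Tao, 2006). For prime $N$, Tao (2005) proved that exact data determine a sparse signal whenever $2N_t+N_w\le N$. Our results concern methods that, like Theorem 9 of Donoho and Stark, must work for every $W$.

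**b.** Natarajan (1995) and Davis, Mallat and Avellaneda (1997) proved that sparse approximation is NP-hard for general matrices. Foster, Karloff and Thaler (2015) proved strong inapproximability results, and Çivril (2017) studied hardness in terms of coherence. Gupte and Vaikuntanathan (2021) gave conditional lower bounds with an exponent linear in the sparsity. These are the closest earlier lower bounds we know. Their reductions choose the entries of the matrix, and so do not apply to missing Fourier coefficients. We know of no earlier form of Theorems 3 and 4. The use of sums over fibers in section 5.2 is familiar from discrete tomography (Gardner, Gritzmann and Prangenberg, 1999).

**c.** The upper bounds adapt established ideas. The proof of Theorem 1 is the random contraction argument for counting cuts (Karger and Stein, 1996), which Khanna, Putterman and Sudan (2024) applied to linear codes. The density condition it needs is supplied here by the trace formula of Donoho and Stark.

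Shifting a sampling pattern until it contains few errors comes from the decoding of cyclic codes (Prange, 1962; Kasami, 1964). Lemma 1 is the lower barrier argument of Batson, Spielman and Srivastava; Ravichandran (2016) gives sharper unweighted bounds. Boutsidis, Drineas and Magdon-Ismail (2013) used sparsification for least squares much as we use Lemma 2. The point of Theorem 2 is that together these give an absolute fitting constant and an exponent depending only on $K$.

**d.** The lower bounds are conditional and concern worst cases. We have not determined the best constant in the exponent, and the algorithm of section 3 is not intended for practical use.

Two further questions remain. For exact data on $\mathbf Z_N$, we do not know whether polynomial time is possible when $K$ is unbounded but $O(\log\log N)$. Also, Theorem 4 guarantees uniqueness for the given data only. We do not know whether recovery stays hard when $W$ is such that *every* sparse signal is determined by its data.

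## 7. Conclusion

Beyond the uncertainty bound, the ratio $N_tN_w/N$ still governs the recovery problem. When it is at most an integer $K$, there are at most $8N^K$ sparsest solutions, and a fit within a constant factor of the best takes time $N^{O(K)}$. The first exponent is sharp. The second has the right order if the randomized Gap Exponential Time Hypothesis holds. Under that hypothesis, no polynomial-time method of sparse fitting for arbitrary missing frequencies can enlarge the Donoho–Stark range by a factor tending to infinity.
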